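\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,lined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\title{Exact Whittle Indices for AoI at Query in Multiuser Wireless Uplink Networks: A Balance Equation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Whittle index for scheduling status updates when freshness is measured by the long-term average age of information at query (QAoI). For binary Markov queries, Liu and Chen proved indexability and generated the indices one after another in $O(D_m^2)$ operations, where $D_m$ is a cap on the age. They doubted that a formula exists. We show that each index is determined by a set of balance equations that involve no other index. For the binary model, with any success probability and with or without the cap, this gives an exact formula. It is explicit apart from one integer, which is located by a monotone sign test. We also treat irreducible query chains with $K$ states, assuming positive transition probabilities if the channel is error-free. With a finite cap and any nondecreasing age cost, we compute all indices in $O(K^3\log(2K)D_m)$ arithmetic operations, which is optimal in $D_m$. For uncapped QAoI, the index is asymptotically quadratic in the age, with a coefficient given by the square of a Gittins-type index of the query chain. If the chain is aperiodic and these Gittins-type indices are distinct, we determine the Whittle index up to an exponentially small error. As a consequence, for generic parameters of the uncapped binary model, no formula built from arithmetic operations, exponentials and logarithms alone gives the index in both query states.
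\end{abstract}

\section{Introduction}

The age of information (AoI) measures how old the newest update held by a receiver is \cite{Kaul}. In a \emph{pull-based} system, that update is read only when a query arrives, so staleness between queries does no harm. The age of information at query (QAoI) \cite{Chiariotti} accounts for this by charging the age at query instants only. When many devices share a few channels, the resulting scheduling problem is a restless bandit. Whittle's method \cite{Whittle} then gives each device a priority, its index, that depends on its own state alone.

The index is known explicitly in many AoI models. These include unreliable channels without and with an age cap \cite{Kadota,Maatouk}, nonlinear costs \cite{Tripathi}, Bernoulli packet arrivals without buffers \cite{Hsu,NinoAoI}, and observed Markov ON/OFF channels \cite{Sombabu}. In each of them, the single-device policy is described by one threshold. Correlated requests, which also arise in cache updating \cite{Tang}, change this. Every state of the request process has its own threshold, and the thresholds depend on each other.

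The closest work is that of Liu and Chen \cite{LiuChen}, who considered binary Markov queries and ages capped at $D_m$. They established the threshold structure and indexability. Their characterization of the index \cite[Theorem 3]{LiuChen} is sequential: the next index is a ratio of steady-state differences, evaluated at thresholds that are known only once all smaller indices have been found. The computation takes $O(D_m^2)$ operations. For error-free channels, closed forms of the steady-state quantities reduce this to $O(D_m\log D_m)$. They also raised the possibility that the general model has no closed-form index. For larger query chains, one can resort to general algorithms, which need $O(n^3)$ operations \cite{NinoPivot,Akbarzadeh} or $O(n^{2.5286})$ operations \cite{Gast} for an arm with $n$ states. We know of neither a state-by-state formula nor a linear-time algorithm for Markov queries.

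In this paper, we provide both. We allow any irreducible query chain with $K$ states, and require positive transition probabilities only if the channel is error-free. Our contributions are the following.
\begin{itemize}
\item We characterize each index by $K$ balance equations in real-valued thresholds (Theorem~\ref{thm:bal}). They involve no steady-state distribution and no other index. The result covers every nondecreasing age cost under a finite cap, and QAoI without a cap.
\item We solve these equations for the model of \cite{LiuChen}, with or without the cap (Theorem~\ref{thm:bin}). The index is an explicit expression in the age and one auxiliary integer. A logarithmic number of sign tests finds this integer.
\item For a finite cap and any nondecreasing cost, we compute all $KD_m$ indices in $O(K^3\log(2K)D_m)$ operations (Theorem~\ref{thm:alg}). For $K=2$, this improves both bounds of \cite{LiuChen} to the optimal order $O(D_m)$. It improves the bound of \cite{Gast} whenever $D_m\ge K^{1/3}$.
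\item For uncapped QAoI, we find the leading term of the index at large ages. Under aperiodicity and a no-tie condition, we find the index up to an exponentially small error (Theorem~\ref{thm:asy}). An oscillating term appears, which rules out a logarithmico-exponential formula for generic binary chains (Corollary~\ref{cor:no}).
\end{itemize}

Several of our tools are borrowed. Proving indexability by coupling two update sequences is the idea of Zhou and Lin \cite{ZhouLin}, also used in \cite{LiuChen}. Our extension of indexability to $K$ states is a variant of their argument. Removing states from the active set in order of increasing price is the adaptive-greedy scheme of \cite{NinoPivot,Akbarzadeh,Gast}, and low-rank updates are used in \cite{Akbarzadeh,Gast}. We also use the two-stack queue for sliding-window products; see \cite{Tangwongsan}.

\textbf{\textit{Notations:}} The all-ones vector is $\one$, $1\{\cdot\}$ is an indicator, $u^+=\max\{u,0\}$, and $\{t\}=t-\lfloor t\rfloor$. A subscript $x$ selects an entry of a vector or a diagonal entry of a diagonal matrix. Inequalities, minima and scalar functions act on vectors entrywise. Complexity counts arithmetic operations and comparisons of real numbers.

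\section{System Model and Problem Formulation}

\subsection{Network Model}
A base station (BS) serves $N$ nodes in slotted time and can schedule at most $M$ of them per slot. We write $a_i(t)=1$ if node $i$ is scheduled in slot $t$, and $a_i(t)=0$ otherwise. A scheduled node sends a fresh update, which arrives with probability $p_i\in(0,1]$, independently of everything else. The age $D_i(t+1)$ is $1$ after a delivery in slot $t$, and $\min\{D_i(t)+1,D_m\}$ otherwise.

Queries for node $i$ are driven by a Markov chain $X_i(t)$ with $K$ states, called \emph{modes}, and transition matrix $P_i$. The chains are independent, unaffected by scheduling, and observed by the BS.

\subsection{Information Freshness Metric and Problem Formulation}
Node $i$ incurs the cost $f_i(D_i(t),X_i(t))$ in slot $t$. The BS solves
\begin{equation}\label{eq:P}
\min\ \limsup_{T\to\infty}\frac1{NT}\,\E\sum_{t=1}^T\sum_{i=1}^N f_i(D_i(t),X_i(t))
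\quad\text{s.t.}\quad \sum_{i=1}^N a_i(t)\le M\ \text{ for all }t.
\end{equation}
We now drop the node label. The \emph{QAoI cost} is $f(D,x)=Dq_x$, where $q_x\ge0$ is the mean number of queries in mode $x$, and $q\neq0$. Throughout the paper, we assume the following.
\begin{itemize}
\item[(A1)] $P$ is irreducible. If $p=1$, all entries of $P$ are positive.
\item[(A2)] Either $2\le D_m<\infty$ and $f\ge0$ is nondecreasing in $D$, or $D_m=\infty$ and $f$ is the QAoI cost.
\end{itemize}
The \emph{binary model} has modes $\{0,1\}$, cost $f(D,x)=Dx$, and
\[
P=\begin{bmatrix}1-\lambda&\lambda\\ \gamma&1-\gamma\end{bmatrix},\qquad \lambda,\gamma\in(0,1).
\]
It satisfies both assumptions for all $p\in(0,1]$ and $2\le D_m\le\infty$. For finite $D_m$, it is the model of \cite{LiuChen}.

\section{MDP Formulation and Relaxation}

\subsection{The Single-Node Problem}
Whittle's relaxation replaces the constraint in \eqref{eq:P} by a price $C\ge0$ per transmission. This leaves one Markov decision process (MDP) per node, with state $(D,x)$ and cost $f(D,x)+Ca$. Put
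\[
c=C/p,\qquad L=D_m-1 .
\]
We view functions of $(D,x)$ as sequences of vectors in $\mathbb{R}^K$. If $D_m<\infty$, we extend them as constants beyond $D_m$. The average-cost optimality equation is
\begin{equation}\label{eq:acoe}
J\one+h(D)=f(D)+\min\big\{Ph(D+1),\ C\one+pPh(1)+(1-p)Ph(D+1)\big\}.
\end{equation}
We call $h$ \emph{regular} if it is nondecreasing in $D$ and is $O(D)$. The relative cost function used in \cite{LiuChen} is regular by \cite[Lemma 1]{LiuChen}.

\subsection{The Advantage Recursion}
Define the net advantage of a delivery by
\begin{equation}\label{eq:Z}
Z(D)=P[h(D+1)-h(1)]-c\one,\qquad D\ge0 .
\end{equation}
The second term of the minimum in \eqref{eq:acoe} equals the first minus $pZ(D)$. Hence idling attains the minimum at $(D,x)$ exactly when $Z_x(D)\le0$. Let
\[
\psi(u)=\min\{u,(1-p)u\},\qquad \phi(D)=P[f(D+1)-f(1)],\qquad w(j)=\phi(j)-\phi(j-1)\ge0 .
\]
For the QAoI cost, $w(j)$ equals the fixed vector $w=Pq$ for $1\le j\le L$. Equation \eqref{eq:acoe} now reads
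\begin{equation}\label{eq:acoe2}
J\one+h(D)=f(D)+Ph(1)+c\one+\psi(Z(D)).
\end{equation}
Subtract its instance at age $1$ from that at age $D+1$, and multiply by $P$. This gives, for a vector $y$ independent of $D$,
\begin{equation}\label{eq:rec}
Z(0)=-c\one,\qquad Z(D)=\phi(D)-y+P\psi(Z(D+1)),\quad D\ge0 .
\end{equation}
The case $D=0$ forces $y=c\one+P\psi(Z(1))$. Equivalently, $Z(0)=-c\one$ and the increments $\Delta(j)=Z(j)-Z(j-1)$ satisfy
\begin{equation}\label{eq:inc}
\Delta(j)=w(j)+P[\psi(Z(j+1))-\psi(Z(j))],\qquad j\ge1 .
\end{equation}
We call $Z$ \emph{regular} if it is nondecreasing, is $O(D)$, and is constant for $D\ge L$ when $L<\infty$.

\begin{proposition}\label{prop:ex}
For every $c\ge0$, \eqref{eq:rec} has exactly one regular solution $Z(\cdot\,;c)$. Equation \eqref{eq:acoe} has a regular solution, and every such solution gives $Z(\cdot\,;c)$ in \eqref{eq:Z}. A policy that attains the minimum for such a solution is average-cost optimal.
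\end{proposition}
\begin{proof}See Appendix~\ref{app:prop}.\end{proof}

\section{Whittle Indexability and the Balance Equations}

\begin{definition}
The single-node MDP is indexable if the passive set $\{(D,x):Z_x(D;C/p)\le0\}$ is nondecreasing in $C$ and every state eventually belongs to it. The Whittle index $W(D,x)$ is the least $C\ge0$ at which $(D,x)$ is passive.
\end{definition}

A threshold policy $H$ schedules in state $(D,x)$ when $D\ge H_x$. Here $H_x$ is a positive integer not exceeding $L$, or $H_x=\infty$. We put $\Theta^H(j)=\diag(1-p\,1\{j\ge H_x\})_x$. The next lemma collects the linear facts we need.

\begin{lemma}\label{lem}
Let $\Theta(1),\Theta(2),\dots$ be diagonal matrices with diagonal entries in $[1-p,1]$, such that $\limsup_j\Theta_z(j)<1$ for some mode $z$. Put
\[
\Phi(D,k)=P\Theta(D+1)\cdots P\Theta(D+k),\qquad \Phi(D,0)=I,\qquad \Lambda(D)=\sum_{k\ge0}\Phi(D,k).
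\]
\begin{enumerate}
\item[a)] $\Phi(D,k)$ decays geometrically in $k$, uniformly in $D$. If $b(D)=O(D)$, the only $O(D)$ solution of $E(D)=b(D)+P\Theta(D+1)E(D+1)$ is $E(D)=\sum_k\Phi(D,k)b(D+k)$.
\item[b)] $\Lambda(0)$ is invertible.
\item[c)] If $\Theta=\Theta^H$, all entries of $\Lambda(D)\Lambda(0)^{-1}\one$ are positive, for every $D\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lem}.\end{proof}

Suppose that some $H_x$ is finite. By Lemma~\ref{lem}, the linear system
\begin{equation}\label{eq:lin}
Z(0)=-c\one,\qquad Z(D)=\phi(D)-y+P\Theta^H(D+1)Z(D+1),\quad D\ge0,
\end{equation}
has exactly one solution $(Z,y)$ with $Z=O(D)$. We denote it by $Z^H(\cdot\,;c)$. It is constant for $D\ge L$. It is affine in $c$, with the strictly negative slope $-\Lambda(D)\Lambda(0)^{-1}\one$.

\begin{proposition}\label{prop:ind}
For every state $(D,x)$, the function $c\mapsto Z_x(D;c)$ is continuous and strictly decreasing on $[0,\infty)$, and it has a zero. Hence the MDP is indexable, and $W(D,x)/p$ is that zero.
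\end{proposition}
\begin{proof}See Appendix~\ref{app:prop}.\end{proof}

In particular, $W$ is nondecreasing in $D$, and $W(D_m,x)=W(L,x)$ if $D_m<\infty$. It therefore suffices to treat $D\le L$.

The key step is to let thresholds take real values, which makes \eqref{eq:inc} a linear recursion with nonnegative terms. For $s\in\mathbb{R}^K$ with $0\le s_x\le L$, define
\[
\Theta^{(s)}_x(j)=1-p\min\{1,(j-s_x)^+\},
\]
and let $\Phi^{(s)}$ be the corresponding products. The \emph{balance functions} are
\begin{equation}\label{eq:G}
G_x(s)=\int_0^{s_x}\Delta^{(s)}_x(\lceil t\rceil)\,dt,\qquad\text{where}\quad
\Delta^{(s)}(j)=\sum_{k\ge0}\Phi^{(s)}(j,k)\,w(j+k).
\end{equation}

\begin{definition}
The vector $s$ is balanced at level $c$ if $G_z(s)\le c$ for every mode $z$, with equality whenever $s_z<L$.
\end{definition}

\begin{theorem}\label{thm:bal}
Assume (A1) and (A2). Fix a mode $x$ and an age $1\le D\le L$. There is a vector $s$ with $s_x=D$ that is balanced at level $G_x(s)$. For every such $s$,
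\[
W(D,x)=p\,G_x(s).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:bal}.\end{proof}

\section{Formulas and Algorithms for the Whittle Index}

\subsection{Exact Formula for Binary Queries}
Consider the binary model, in which $w=(\lambda,1-\gamma)^T$. For a matrix $A$, let
\[
S_n(A)=\sum_{k=0}^{n-1}A^k,\qquad T_n(A)=\sum_{k=0}^{n-1}S_k(A).
\]
Let $s=(s_0,s_1)$ have integer entries. Choose a mode $\ell$ such that $a=s_\ell\le b=s_{1-\ell}$. Let $Q$ be the matrix $P$ with column $\ell$ multiplied by $1-p$, and put
\begin{equation}\label{eq:d}
d=S_{D_m-b}\big((1-p)P\big)w,\qquad
U=T_a(P)w+S_a(P)\big[S_{b-a}(Q)w+Q^{b-a}d\big].
\end{equation}
We show in Appendix~\ref{app:bin} that
\begin{equation}\label{eq:Gbin}
G_\ell(s)=U_\ell,\qquad G_{1-\ell}(s)=\big[U+T_{b-a}(Q)w+S_{b-a}(Q)d\big]_{1-\ell}.
\end{equation}
These expressions have bounded length. Indeed, $P$ and $Q$ each have two distinct real eigenvalues, since $(A_{00}-A_{11})^2+4A_{01}A_{10}>0$ for both. On an eigenvalue $z\ne1$, the sums are $S_n(z)=(1-z^n)/(1-z)$ and $T_n(z)=(n-S_n(z))/(1-z)$. On the eigenvalue $1$, they are $n$ and $n(n-1)/2$.

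\begin{theorem}\label{thm:bin}
Consider the binary model with $p\in(0,1]$ and $2\le D_m\le\infty$. Fix a mode $x$ and an age $1\le D\le L$. For integers $0\le k\le L$, evaluate \eqref{eq:Gbin} at $s_x=D$, $s_{1-x}=k$, and put
\[
F(k)=G_x(s),\qquad \bar F(k)=G_{1-x}(s),\qquad \Xi(k)=\bar F(k)-F(k).
\]
\begin{enumerate}
\item There is an integer $0\le n\le L$ such that $\Xi(k)\le0$ exactly when $k\le n$. It is nondecreasing in $D$.
\item If $n=L$, then $W(D,x)=pF(L)$. Otherwise,
\begin{equation}\label{eq:W}
W(D,x)=p\,\frac{F(n)\bar F(n+1)-F(n+1)\bar F(n)}{\Xi(n+1)-\Xi(n)} .
\end{equation}
\item Let $\varepsilon$ be the least entry of $P$. The index $W(D,x)$ is obtained from $O(\log(D/(p\varepsilon)))$ evaluations of \eqref{eq:Gbin}, whatever the value of $D_m$. If $D_m<\infty$, all indices are obtained in $O(D_m)$ operations.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:bin}.\end{proof}

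\begin{remark}
If $\lambda+\gamma=1$, both entries of $\Delta^{(s)}(j)$ agree, so $\Xi(D)=0$. Then
\[
W(D,x)=\lambda\Big[\frac{pD(D-1)}2+D-D(1-p)^{D_m-D}\Big].
\]
This is $\lambda$ times the known AoI index \cite{Kadota,Maatouk}, as expected for independent queries.
\end{remark}

\subsection{Linear-Time Algorithm for General Queries and Costs}
For a general cost, the sums in \eqref{eq:G} have no short form. Algorithm~\ref{alg} instead raises one threshold at a time. Its speed comes from writing \eqref{eq:lin} as a product of $L$ matrices, in which each step changes at most two columns. Since thresholds only move forward, the product can be maintained at an amortized cost per step that does not depend on $D_m$.

\begin{algorithm}[ht]
\caption{All Whittle indices for $D_m<\infty$}\label{alg}
Set $H_x\gets1$ for all $x$, and build the product trees of Appendix~\ref{app:alg}\;
\While{some $H_x$ is finite}{
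For each $x$ with $H_x<\infty$, find the root $c_x$ of $c\mapsto Z^H_x(H_x;c)$\;
Choose $x$ with the least $c_x$, and set $W(H_x,x)\gets pc_x$\;
Set $H_x\gets H_x+1$ if $H_x<L$, and $H_x\gets\infty$ otherwise\;
Update the product trees\;
}
Set $W(D_m,x)\gets W(L,x)$ for all $x$\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Assume (A1) and (A2) with $D_m<\infty$. Algorithm~\ref{alg} returns all $KD_m$ Whittle indices in $O(K^3\log(2K)D_m)$ operations. The implied constant is absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

The output has $KD_m$ entries, so the dependence on $D_m$ cannot be improved.

\subsection{The Index at Large Ages}
Let $D_m=\infty$, let the row vector $\mu$ be the stationary distribution of $P$, and let $m=\mu q=\mu w>0$ be the mean query rate. For a nonempty set $B$ of modes, put
\[
A_B=P\diag(1-p\,1\{z\in B\})_z,\qquad R_B=(I-A_B)^{-1},
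\]
and define
\begin{equation}\label{eq:nu}
\nu_x=\min_{B\neq\emptyset}\frac{[R_Bw]_x}{[R_B\one]_x}.
\end{equation}
Suppose that the chain starts in $x$ and that, from the next slot on, the node transmits whenever the mode lies in $B$. The ratio in \eqref{eq:nu} is the expected number of queries up to the first delivery, divided by the expected waiting time. Thus $\nu_x$ is an undiscounted, minimizing version of the Gittins index \cite{Gittins}, in which an attempt to stop succeeds with probability $p$.

When the $\nu_x$ are distinct, we need some further constants. Let $x^\circ$ maximize $\nu_x$, and put
\[
B(x)=\{z:\nu_z\ge\nu_x\},\qquad Y=(I-P+\one\mu)^{-1}-\one\mu,\qquad r=R_{\{x^\circ\}}w,
\]
\begin{equation}\label{eq:omega}
\eta_x=\frac{[A_{B(x)}R_{B(x)}^2w-R_{B(x)}PYw]_x}{[R_{B(x)}\one]_x},\qquad
\omega(t)=\frac{m\,t(t-1)}2+\big(\mu r+[Yw]_{x^\circ}\big)t+[Yr-Y^2w]_{x^\circ}.
\end{equation}

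\begin{theorem}\label{thm:asy}
Assume (A1), the QAoI cost, and $D_m=\infty$. The constants below depend only on $P$, $q$ and $p$.
\begin{enumerate}
\item We have $\max_x\nu_x=m$ and, for every mode $x$,
\[
W(D,x)=\frac{p\,\nu_x^2}{2m}D^2+O(D).
\]
\item If $P$ is aperiodic and the $\nu_x$ are distinct, then $B(x)$ attains the minimum in \eqref{eq:nu}, and there is $\kappa>0$ such that
\begin{equation}\label{eq:exp}
W(D,x)=p\,\omega(t)+\frac{pm}2\{t\}(1-\{t\})+O(e^{-\kappa D}),\qquad
t=\frac{\nu_xD+\eta_x-\eta_{x^\circ}}{m}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:asy}.\end{proof}

In mode $x^\circ$ we have $t=D$, and the index is a quadratic polynomial up to the error term. In the other modes, the fractional part can oscillate. This explains the auxiliary integer in Theorem~\ref{thm:bin}. Following Hardy \cite{Hardy}, call a real function of a large real variable \emph{logarithmico-exponential} if it is built from the variable and real constants by finitely many arithmetic operations, exponentials and logarithms.

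\begin{corollary}\label{cor:no}
Consider the binary model with $D_m=\infty$ and $\rho=1-\lambda-\gamma\ne0$. Then \eqref{eq:exp} holds. The mode $x'\neq x^\circ$ is $0$ if $\rho>0$ and $1$ if $\rho<0$, and
\[
\alpha:=\frac{\nu_{x'}}m=1-\frac{p\,(1-w_{x'}/m)}{1-(1-p)\rho}\in(0,1).
\]
\begin{enumerate}
\item For either mode $x$ and all large $D$, the integer $n$ of Theorem~\ref{thm:bin} is $k-1$ or $k$, where $k$ is an integer nearest to $(\nu_xD+\eta_x-\eta_{1-x})/\nu_{1-x}$.
\item If $\alpha\ne1/2$, no logarithmico-exponential function equals $W(D,x')$ for all large $D$. If $\alpha$ is irrational, none does so even along an infinite arithmetic progression.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:no}.\end{proof}

\section{Numerical Examples}

The two examples below can be checked by hand. No proof depends on them.

First, take $\lambda=0.4$, $\gamma=0.5$, $p=1$, $D_m\ge3$, and the state $(1,1)$. Then $F(1)=0.5$, $\bar F(1)=0.4$, $F(2)=0.7$ and $\bar F(2)=1.04$. Hence $n=1$, and \eqref{eq:W} gives $W(1,1)=6/11$. For comparison, the policies $(H_0,H_1)=(2,1)$ and $(2,2)$ have average QAoI $7/12$ and $2/3$, and scheduling rates $47/72$ and $1/2$. The ratio of \cite[Theorem 3]{LiuChen} is therefore $(2/3-7/12)/(47/72-1/2)=6/11$ as well.

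Second, take $\lambda=0.5$, $\gamma=0.7$ and $p=0.7$. Here $x^\circ=0$ and $p\,\omega(t)\approx0.14583t^2+0.53373t+0.02894$. In mode $1$, $t\approx0.81509D-0.75505$. Without its error term, \eqref{eq:exp} gives
\[
\begin{array}{c|cccccc}
(D,x)&(7,0)&(10,1)&(8,0)&(11,1)&(9,0)&(12,1)\\\hline
W&10.91&11.99&13.63&14.27&16.65&16.73
\end{array}
\]
This is the order that Liu and Chen report for these six states with $D_m=50$ \cite[Section VI-A]{LiuChen}.

\section{Conclusion}

We characterized the Whittle index under Markov queries by balance equations. For binary queries, they give an exact formula with one auxiliary integer. Under (A1) and a finite cap, all indices can be computed in time linear in the cap, for every nondecreasing cost. For uncapped QAoI, the mode enters the index to leading order through the square of a Gittins-type index. These results concern the index itself. We make no claim about the gap between the index policy and the optimum of \eqref{eq:P}.

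\appendices

\section{Proof of Lemma \ref{lem}}\label{app:lem}

a) For some $\epsilon\in(0,1)$ and all large $j$, the matrix $P\Theta(j)$ is bounded by $P$ with column $z$ multiplied by $1-\epsilon$. By irreducibility, the latter has spectral radius below one. The finitely many other factors are substochastic. This gives the decay, and iterating the recursion gives the formula for $E$.

b) Write $\Lambda=\Lambda(0)$ and
\[
\Gamma=\sum_{k\ge0}\Phi(0,k)P(I-\Theta(k+1))=I-\Lambda(I-P).
\]
The first expression is nonnegative and the second has unit row sums, so $\Gamma$ is stochastic. It also has a positive column. If $p<1$, column $z$ is positive, because $\Phi(0,k)P\ge(1-p)^kP^{k+1}$ and $P$ is irreducible. If $p=1$, take the first $j$ with $\Theta(j)\neq I$, and use $\Gamma\ge P^j(I-\Theta(j))$ with $P>0$. Hence the only fixed vectors of $\Gamma$ are the constant ones.

Suppose $\Lambda e=0$. By irreducibility, we can write $e=g\one+(I-P)u$ with a scalar $g$. Then $g\Lambda\one+(I-\Gamma)u=0$. Multiplying by a stationary distribution of $\Gamma$ gives $g=0$. So $u$ is constant, and $e=0$.

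c) We use a coupling in the spirit of \cite{ZhouLin}. Let $\xi(t)$ be independent Bernoulli$(p)$ variables, independent of the chain. After a delivery in slot $u$, the next delivery under $H$ occurs in slot
\[
\sigma(u)=\min\{t>u:\ \xi(t)=1,\ t-u\ge H_{X(t)}\}.
\]
On every sample path, $\sigma$ is nondecreasing. Its iterates therefore satisfy $\sigma^n(0)\le\sigma^n(1)$.

For $\beta\in(0,1)$, let $\Lambda_\beta=\sum_k\beta^k\Phi(0,k)$ and
\[
\Gamma_\beta=\sum_{k\ge0}\beta^{k+1}\Phi(0,k)P(I-\Theta(k+1))=I-\Lambda_\beta(I-\beta P).
\]
The $(x,z)$ entry of $\Gamma_\beta$ is $\E_x[\beta^{\sigma(0)}1\{X(\sigma(0))=z\}]$, where $X(0)=x$. Put $v=(I-\Gamma_\beta)^{-1}\one$. By the strong Markov property,
\[
v_x=\E_x\sum_{n\ge0}\beta^{\sigma^n(0)}\ \ge\ \E_x\sum_{n\ge0}\beta^{\sigma^n(1)}=[\beta Pv]_x .
\]
Thus $e_\beta=(I-\beta P)v$ is nonnegative and satisfies $\Lambda_\beta e_\beta=\one$. Letting $\beta\uparrow1$ and using b), we get $e:=\Lambda^{-1}\one\ge0$. Clearly $e\ne0$.

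If $p<1$, then $\Lambda(D)\ge\sum_k(1-p)^kP^k>0$, so $\Lambda(D)e>0$. If $p=1$, note that $\Theta^H(j)$ is nonincreasing in $j$, so $\Lambda(1)e\le\Lambda e=\one$. The identity $\Lambda=I+P\Theta(1)\Lambda(1)$ gives
\[
e=P[\one-\Theta(1)\Lambda(1)e].
\]
The bracket is nonnegative and nonzero, and $P>0$. Hence $\Lambda(D)e\ge e>0$.

\section{Proofs of Propositions \ref{prop:ex} and \ref{prop:ind}}\label{app:prop}

\emph{A bound for $D_m=\infty$.} The slopes of $\psi$ are at least $1-p$. For a regular solution, \eqref{eq:inc} thus gives $\Delta(j)\ge w+(1-p)P\Delta(j+1)$, and so
\begin{equation}\label{eq:delta}
\Delta(j)\ge\sum_{k\ge0}(1-p)^kP^kw\ge\delta\one
\end{equation}
for some $\delta>0$ independent of $j$ and $c$. Positivity follows from irreducibility if $p<1$, and from $w=Pq>0$ if $p=1$.

\emph{Uniqueness.} Let $Z,Z'$ be regular solutions for the same $c$. If neither has a positive entry, then $L<\infty$ by \eqref{eq:delta}. In that case \eqref{eq:inc} reads $\Delta(j)=w(j)+P\Delta(j+1)$ with $\Delta(L+1)=0$, so $Z=Z'$.

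Otherwise, put $E=Z-Z'$ and write $\psi(Z(j))-\psi(Z'(j))=\Theta(j)E(j)$, where $\Theta(j)$ holds the chord slopes of $\psi$. Where the two arguments coincide, take the slope $1-p$ if they are positive and $1$ otherwise. A slope is then below $1$ as soon as one argument is positive. If $L<\infty$, it follows that $\Theta(j)=\Theta(L)\neq I$ for $j\ge L$. If $L=\infty$, then $\Theta(j)=(1-p)I$ for large $j$, by \eqref{eq:delta}. So Lemma~\ref{lem} applies. By \eqref{eq:rec}, $E(D)=e+P\Theta(D+1)E(D+1)$ for a fixed vector $e$, whence $E(D)=\Lambda(D)e$. Since $E(0)=0$, we get $e=0$ and $E=0$.

\emph{Consistent policies.} Let $H$ have a finite entry. Call $H$ \emph{consistent at $c$} if
\[
Z^H_x(D;c)\le0\ \text{ for all $x$ and $0\le D<H_x$},\qquad Z^H_x(H_x;c)\ge0\ \text{ whenever }H_x<\infty .
\]
We claim that $Z=Z^H(\cdot\,;c)$ is then a regular solution of \eqref{eq:rec}. By \eqref{eq:lin}, its increments satisfy
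\begin{equation}\label{eq:incH}
\Delta(j)=w(j)+P\big[\Theta^H(j+1)Z(j+1)-\Theta^H(j)Z(j)\big].
\end{equation}
Entry $x$ of the bracket equals $\Theta^H_x(j+1)\Delta_x(j+1)$, unless $j+1=H_x$. In that case it is nonnegative by consistency. Hence $\Delta(j)\ge P\Theta'(j+1)\Delta(j+1)$ for diagonal matrices with $0\le\Theta'\le\Theta^H$. Iterating and using Lemma~\ref{lem}a) gives $\Delta\ge0$. Therefore $\Theta^H(j)Z(j)=\psi(Z(j))$ for all $j\ge1$, which proves the claim.

\emph{Existence and monotonicity.} The policy $H=(1,\dots,1)$ is consistent at $c=0$. Indeed, $Z^H(0;0)=0$, and \eqref{eq:incH} becomes $\Delta(j)=w(j)+(1-p)P\Delta(j+1)$, whose solution is nonnegative.

Let $H$ be consistent at $c$. Let $c'$ be the least root of the functions $Z^H_x(H_x;\cdot)$ with $H_x<\infty$, attained at mode $x$. All entries of $Z^H$ strictly decrease in the price. So $c'\ge c$, and $H$ is consistent on $[c,c']$.

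Obtain $H'$ by raising $H_x$ as in Algorithm~\ref{alg}. The matrices $\Theta^H$ and $\Theta^{H'}$ differ only at states where $Z^H(\cdot\,;c')$ vanishes. If $H'$ has a finite entry, uniqueness in \eqref{eq:lin} gives $Z^{H'}(\cdot\,;c')=Z^H(\cdot\,;c')$. This sequence is nondecreasing, so $H'$ is consistent at $c'$, and we repeat the step. If $H'$ has no finite entry, then $Z^H(\cdot\,;c')\le0$. In that case $Z^H(\cdot\,;c')-(c''-c')\one$ is a regular solution for every $c''\ge c'$, by \eqref{eq:inc}.

If $L<\infty$, this last stage is reached after $KL$ steps. If $L=\infty$, consistency and \eqref{eq:delta} give $H_x\le1+c/\delta$, so the breakpoints tend to infinity. In both cases, $Z(\cdot\,;c)$ exists for all $c\ge0$. Each entry is continuous and piecewise affine in $c$, with negative slopes.

Each $Z_x(D;\cdot)$ with $D\le L$ vanishes at the step that raises $H_x$ beyond $D$. It remains to show that this step occurs when $L=\infty$. Suppose that $H_x$ stays at some value $\bar H$ for all large $c$. Then \eqref{eq:inc} gives $\Delta(j)\le w+P\Theta(j+1)\Delta(j+1)$, where $\Theta_x(j)=1-p$ for $j>\bar H$ and all other diagonal entries are $1$. By Lemma~\ref{lem}a), $\Delta$ is bounded uniformly in $c$. Thus $Z_x(\bar H;c)\le O(1)-c$, which contradicts consistency. This proves Proposition~\ref{prop:ind}.

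\emph{The optimality equation.} Given the regular solution $Z$, use irreducibility to solve
\[
J\one+(I-P)u=P[f(1)+\psi(Z(1))]+c\one
\]
for a scalar $J$ and a vector $u$. Put $h(D)=f(D)+\psi(Z(D))+u$. Then $h$ is regular, \eqref{eq:rec} gives \eqref{eq:Z}, and the choice of $u$ gives \eqref{eq:acoe2}. Conversely, every regular solution of \eqref{eq:acoe} gives a regular solution of \eqref{eq:rec}, which must be $Z$.

Telescoping \eqref{eq:acoe} shows that any policy has expected cost at least $(T-1)J+O(1)-\E\,h_{X(T)}(D(T))$ over the slots $t<T$. A minimizing policy attains equality, so its average cost is at most $J$, because $h$ is bounded below. Since $h=O(D)$, it remains to show that $\liminf_T\E D(T)/T=0$ under every policy with finite average cost.

This is trivial if $D_m<\infty$. Otherwise, let $q_-$ be the least positive entry of $q$, and fix $k$. Unless $q_{X(t)}=0$ throughout $[T-k,T]$, we have
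\[
D(T)\le k+q_-^{-1}\sum_{t=T-k}^TD(t)q_{X(t)} .
\]
The expectation of the right side has bounded Ces\`aro means in $T$. On the exceptional event, we use $D(T)\le D(1)+T$. The probability of that event tends to zero as $k\to\infty$, uniformly in $T$. This proves Proposition~\ref{prop:ex}.

\section{Proof of Theorem \ref{thm:bal}}\label{app:bal}

Extend sequences to real ages by linear interpolation. Let $Z$ be nondecreasing and constant beyond $L$, with increments $\Delta$. Suppose that, for every mode $z$,
\begin{equation}\label{eq:zero}
Z_z(s_z)=0,\qquad\text{or}\qquad s_z=L\ \text{ and }\ Z_z(L)\le0 .
\end{equation}
Then
\begin{equation}\label{eq:chord}
\psi(Z(j))-\psi(Z(j-1))=\Theta^{(s)}(j)\Delta(j),\qquad j\ge1 .
\end{equation}
To see this, write $\psi(u)=u-pu^+$. In the first case of \eqref{eq:zero}, $Z_z^+$ vanishes to the left of $s_z$ and equals $Z_z$ to the right. Its increase over $[j-1,j]$ is therefore $\min\{1,(j-s_z)^+\}\Delta_z(j)$. In the second case, entry $z$ of both sides equals $\Delta_z(j)$ for $j\le L$, and $0$ for $j>L$.

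Let $s$ be balanced at level $c\ge0$, and define $Z(D)=-c\one+\sum_{j=1}^D\Delta^{(s)}(j)$. This sequence is regular. Since $Z_z(s_z)=G_z(s)-c$, it satisfies \eqref{eq:zero}. By \eqref{eq:G},
\begin{equation}\label{eq:Ds}
\Delta^{(s)}(j)=w(j)+P\Theta^{(s)}(j+1)\Delta^{(s)}(j+1),
\end{equation}
and \eqref{eq:chord} turns this into \eqref{eq:inc}. Hence $Z=Z(\cdot\,;c)$ by Proposition~\ref{prop:ex}. If $s_x=D$ and $c=G_x(s)$, then $Z_x(D;c)=0$. Proposition~\ref{prop:ind} now gives $W(D,x)=pG_x(s)$.

Conversely, fix $c\ge0$. For each $z$, let $s_z$ be any zero of $Z_z(\cdot\,;c)$ in $[0,L]$, and let $s_z=L$ if there is none. When $L=\infty$, a zero exists by \eqref{eq:delta}. Since $Z(0;c)\le0$, \eqref{eq:zero} holds. By \eqref{eq:inc} and \eqref{eq:chord}, the increments of $Z(\cdot\,;c)$ solve \eqref{eq:Ds}. They equal $\Delta^{(s)}$ by Lemma~\ref{lem}a). Thus $G_z(s)=c+Z_z(s_z;c)$, and $s$ is balanced at level $c$. For $c=W(D,x)/p$, we may choose $s_x=D$, and then $G_x(s)=c$.

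\section{Proof of Theorem \ref{thm:bin}}\label{app:bin}

We first verify \eqref{eq:Gbin}. For integer $s$, the matrix $P\Theta^{(s)}(j+1)$ equals $P$ for $j<a$, $Q$ for $a\le j<b$, and $(1-p)P$ for $j\ge b$. Also, $w(j)=0$ for $j>L$. Hence \eqref{eq:Ds} gives, at positive ages,
\begin{align*}
\Delta^{(s)}(b-k)&=S_k(Q)w+Q^kd, && 0\le k\le b-a,\\
\Delta^{(s)}(a-k)&=S_k(P)w+P^k\Delta^{(s)}(a), && 0\le k<a .
\end{align*}
The second line sums to $U$. Adding the first line over $0\le k<b-a$ gives \eqref{eq:Gbin}.

Now define $F(t)$, $\bar F(t)$ and $\Xi(t)$ for real $s_{1-x}=t$ through \eqref{eq:G}. These functions are affine on each interval $[k,k+1]$. Indeed, on this interval only $\Theta^{(s)}(k+1)$ depends on $t$, and it does so affinely. It occurs at most once in each product $\Phi^{(s)}(j,\cdot)$, and not at all if $j\ge k+1$. So both
\[
F(t)=\sum_{j\le D}\Delta^{(s)}_x(j)\qquad\text{and}\qquad
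\bar F(t)=\sum_{j\le k}\Delta^{(s)}_{1-x}(j)+(t-k)\Delta^{(s)}_{1-x}(k+1)
\]
are affine there.

We have $\varepsilon\one\le w\le\one$. For $j>D$, the row sums of $P\Theta^{(s)}(j)$ are at most $1-p\varepsilon$. Therefore
\begin{equation}\label{eq:range}
\bar F(t)\ge\varepsilon t,\qquad 0<F(t)\le D\big(D+1/(p\varepsilon)\big).
\end{equation}

Call $t$ \emph{admissible} if $\Xi(t)=0$, or if $t=L$ and $\Xi(L)\le0$. This says that $s$ is balanced at level $G_x(s)$. By Theorem~\ref{thm:bal}, an admissible $t$ exists, and every admissible $t$ gives $F(t)=c:=W(D,x)/p$. By Appendix~\ref{app:bal}, the corresponding $s$ satisfies \eqref{eq:zero} for $Z(\cdot\,;c)$. This function is strictly increasing on $[0,L]$, because $w>0$. So the only admissible point is
\[
t^*=\max\{t\le L:\ Z_{1-x}(t;c)\le0\}.
\]
It is nondecreasing in $D$, since $W$ is nondecreasing in $D$ and $Z$ decreases in $c$.

Since $\Xi(0)=-F(0)<0$, continuity gives $\Xi<0$ on $[0,t^*)$. Suppose $t^*<L$. Then $\Xi$ has no zero to the right of $t^*$. If $L<\infty$, then $\Xi(L)>0$, because $L$ is not admissible. If $L=\infty$, then $\Xi(t)\to\infty$ by \eqref{eq:range}. So $\Xi>0$ to the right of $t^*$, and item 1 holds with $n=\lfloor t^*\rfloor$.

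If $n=L$, then $t^*=L$. Otherwise, $t^*=n-\Xi(n)/(\Xi(n+1)-\Xi(n))$. Substituting into $W(D,x)=pF(t^*)$ gives item 2.

By \eqref{eq:range}, $n\le D(D+1/(p\varepsilon))/\varepsilon$. Bisection thus finds $n$ within the stated number of evaluations. For the whole table, tabulate the powers and the sums $S_k,T_k$ of the matrices involved for $k\le D_m$. This takes $O(D_m)$ operations, after which an evaluation costs $O(1)$. Since $n$ is nondecreasing in $D$, one upward sweep per mode uses $O(D_m)$ evaluations. This proves item 3.

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

Algorithm~\ref{alg} performs the $KL$ steps of Appendix~\ref{app:prop}. At each step $Z_x(H_x;c_x)=0$ for the chosen mode, so its output is correct. It remains to bound the cost.

\emph{A matrix product.} For $1\le j\le L$, let $E_j=\diag(1\{H_x=j\})_x$. Let $\mathbf M_j$ be the matrix of order $3K+1$ that represents the map
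\[
(z,\,o,\,y,\,g)\ \mapsto\ \big(g\,\phi(j-1)-y+P\Theta^H(j)z,\ \ o+E_jz,\ \ y,\ \ g\big),\qquad z,o,y\in\mathbb{R}^K,\ g\in\mathbb{R}.
\]
By \eqref{eq:lin}, the product $\mathbf M=\mathbf M_1\cdots\mathbf M_L$ maps $(Z^H(L),0,y,1)$ to $(Z^H(0),o,y,1)$, where $o_x=Z^H_x(H_x)$ for every finite $H_x$. The pair $(z,y)=(Z^H(L),y)$ solves the $2K$ equations
\begin{equation}\label{eq:2K}
\text{first block of }\mathbf M(z,0,y,1)=-c\one,\qquad z=\phi(L)-y+P\Theta^H(L)z .
\end{equation}
This system is nonsingular while some threshold is finite. Indeed, each of its solutions extends to a bounded solution of \eqref{eq:lin}, and that solution is unique. Given $\mathbf M$ and the inverse of the coefficient matrix of \eqref{eq:2K}, we obtain $o$ as an affine function of $c$. So all roots $c_x$ cost $O(K^2)$ operations.

One step changes one column in each of at most two factors $\mathbf M_j$. It also changes at most one column in the second equation of \eqref{eq:2K}. The coefficient matrix thus changes by at most three rank-one terms. Once these are known, the Woodbury formula updates its inverse in $O(K^2)$ operations.

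\emph{Product trees.} A product tree is a balanced binary tree with matrices at its leaves, in which each inner node stores the ordered product of its children. If one child changes by $uv^T$ and the other equals $A$, the parent changes by $u(v^TA)$ or $(Au)v^T$. A rank-one change of a leaf therefore reaches the root, in factored form, at a cost of $O(K^2)$ per level.

Split the factors into $n_B=\lceil L/K^2\rceil$ consecutive blocks of length at most $K^2$, and build a product tree for each block. This costs $O(K^3L)$. Say that mode $x$ \emph{occupies} the block containing factor $\min\{H_x,L\}$. List the occupied blocks with multiplicity as $i_1\le\dots\le i_K$, and put $i_0=0$ and $i_{K+1}=n_B+1$. For $0\le k\le K$, \emph{gap} $k$ consists of the blocks strictly between $i_k$ and $i_{k+1}$.

We keep one more product tree, the top tree. Its leaves are, in order, the products of the distinct occupied blocks and of the nonempty gaps. It has at most $2K+1$ leaves, and at most two initially. Its root is $\mathbf M$.

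\emph{Steps within a block.} If the raised threshold stays in its block, at most two rank-one changes pass through one block tree and the top tree. Both trees have depth $O(\log(2K))$. These steps cost $O(KL\cdot K^2\log(2K))$ in total.

\emph{Steps between blocks.} At most $K(n_B-1)\le L/K$ steps move a threshold to the next block. In such a step, exactly one $i_k$ increases by one. Gap $k$ may lose its leftmost block, and gap $k-1$ may gain a block on the right. We remove the former, update the two block trees, and then append the latter. Each gap is thus a first-in first-out queue of matrices, which do not change while they are in it.

We maintain the product of each queue by the two-stack method \cite{Tangwongsan}. The front part stores all its suffix products, and the back part stores its total product. When a removal finds the front empty, the back becomes the front and its suffix products are computed. This takes $O(1)$ matrix multiplications per insertion, removal or readout, in the amortized sense. There are $O(L)$ such operations, including the initial insertions, so the queues cost $O(K^3L)$.

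After each step between blocks, we rebuild the top tree and recompute the inverse for \eqref{eq:2K}. This takes $O(K^4)$ operations, hence $O(K^3L)$ in total. Adding the contributions proves the theorem.

\section{Proof of Theorem \ref{thm:asy}}\label{app:asy}

Let $c\to\infty$ and $Z=Z(\cdot\,;c)$. By \eqref{eq:delta}, each $Z_z$ has a unique real zero $s_z$. By Appendix~\ref{app:bal}, $\Delta=\Delta^{(s)}$ and $G_z(s)=c$ for all $z$. Let $\ell$ minimize $s_z$, and put $a=\lfloor s_\ell\rfloor$. All indices are finite, so $a\to\infty$. Also, $\nu_x>0$, because $R_Bw\ge\delta\one$ by the second inequality in \eqref{eq:delta}.

The matrix $Y$ is defined for every irreducible $P$. It satisfies $(I-P)Y=I-\one\mu$ and $\mu Y=0$. Hence
\begin{equation}\label{eq:ST}
S_n(P)=n\one\mu+(I-P^n)Y,\qquad T_n(P)=\frac{n(n-1)}2\one\mu+nY-(I-P^n)Y^2 .
\end{equation}

\emph{Step 1: the price in terms of $a$.} For $j\ge a+2$, we have $P\Theta^{(s)}(j)\le A_{\{\ell\}}$. So $\Delta(a+1)$ and $\Delta(a)$ are $O(1)$. For $1\le j\le a$, \eqref{eq:Ds} and \eqref{eq:ST} give
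\begin{equation}\label{eq:low}
\Delta(j)=S_{a-j}(P)w+P^{a-j}\Delta(a)=(a-j)m\one+O(1).
\end{equation}
Since $Z(1)\le0$, we have $y=c\one+PZ(1)=P\Delta(1)$. Therefore
\begin{equation}\label{eq:cy}
c=G_\ell(s)=\frac m2a^2+O(a),\qquad y=am\one+O(1).
\end{equation}

\emph{Step 2: the other thresholds.} We show that
\begin{equation}\label{eq:sx}
\nu_xs_x=am+O(1)\qquad\text{for every mode }x .
\end{equation}
Let $\hat\Phi$ and $\hat\Lambda$ be the matrices of Lemma~\ref{lem} for $\hat\Theta_z(j)=1-p\,1\{j>s_z\}$. Since $\psi(Z(j))=\hat\Theta(j)Z(j)$, \eqref{eq:rec} gives
\begin{equation}\label{eq:Zsum}
Z(j)=\sum_{k\ge0}\hat\Phi(j,k)\big((j+k)w-y\big),\qquad\text{with }\ \hat\Phi(j,k)\le A_{\{\ell\}}^k\ \text{ if }j\ge a .
\end{equation}

Fix $x$, and put $\bar w=w-\nu_x\one$. Consider the map $\mathcal Tv=\bar w+\min_{B\ni\ell}A_Bv$. The set $B=\{\ell\}\cup\{z:v_z>0\}$ attains the minimum in all entries at once. We have $|\mathcal Tv-\mathcal Tv'|\le A_{\{\ell\}}|v-v'|$, so some power of $\mathcal T$ is a contraction. The fixed point is $v=R_B\bar w$ for some $B$, and $v_x\ge0$ by \eqref{eq:nu}. Moreover, $v\le\bar w+P\hat\Theta(i)v$ for every $i>a$. Iterating gives $v\le\hat\Lambda(j)\bar w$ for $j\ge a$. In particular,
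\[
[\hat\Lambda(j)w]_x\ge\nu_x[\hat\Lambda(j)\one]_x .
\]
Take $j=\lfloor s_x\rfloor\ge a$. By \eqref{eq:cy} and \eqref{eq:Zsum},
\[
0\ge Z_x(j)\ge(j\nu_x-am)[\hat\Lambda(j)\one]_x-O(1).
\]
As $[\hat\Lambda(j)\one]_x\ge1$, we get $j\nu_x\le am+O(1)$.

For the reverse bound, let $B$ attain \eqref{eq:nu}. Every vector $v$ satisfies $P\psi(v)\le A_Bv$. Iterating \eqref{eq:rec} therefore gives
\[
0<Z_x(j+1)\le\Big[\sum_{k\ge0}A_B^k\big((j+1+k)w-y\big)\Big]_x=(j\nu_x-am)[R_B\one]_x+O(1).
\]
This proves \eqref{eq:sx}.

Since $s_x\ge a\to\infty$, \eqref{eq:sx} gives $\nu_x\le m$ for all $x$. Applied to $\ell$, it gives $\nu_\ell=m$ for large $c$. Now take $c=W(D,x)/p$, which is at least $\delta D$ by \eqref{eq:delta}. Then $s_x=D$ and $a=\nu_xD/m+O(1)$. Item 1 follows from \eqref{eq:cy}.

\emph{Step 3: the thresholds up to exponential error.} Assume the hypotheses of item 2, and let $c\to\infty$ again be arbitrary. Write $\simeq$ for equality up to $O(e^{-\kappa a})$ with some $\kappa>0$. For large $c$, we have $\ell=x^\circ$. By \eqref{eq:sx}, the $s_z$ are ordered inversely to the $\nu_z$, and any two differ by at least $\epsilon a$ for some fixed $\epsilon>0$.

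By aperiodicity, $P^a\simeq\one\mu$. So \eqref{eq:ST} and \eqref{eq:low} give
\[
y=P\Delta(1)\simeq g\one+PYw,\qquad g=(a-1)m+\mu\Delta(a).
\]
Fix $x$, and abbreviate $A=A_{B(x)}$ and $R=R_{B(x)}$. Let $j\in\{\lfloor s_x\rfloor,\lfloor s_x\rfloor+1\}$. Then $P\hat\Theta(j+k)=A$ for $1\le k\le\epsilon a-2$. Both $\hat\Phi(j,k)$ and $A^k$ are bounded by $A_{\{\ell\}}^k$, and $(j+k)w-y=O(a+k)$. The later terms of \eqref{eq:Zsum} are thus exponentially small, and
\[
Z_x(j)\simeq[R(jw-y)+AR^2w]_x\simeq[R\one]_x\,(\nu'_xj+\eta_x-g),\qquad \nu'_x=\frac{[Rw]_x}{[R\one]_x}.
\]
Interpolating between the two values of $j$ gives $\nu'_xs_x+\eta_x\simeq g$. Since $g=am+O(1)$, comparison with \eqref{eq:sx} shows that $\nu'_x=\nu_x$. Hence $B(x)$ attains \eqref{eq:nu}, and
\begin{equation}\label{eq:sync}
\nu_xs_x+\eta_x\simeq\nu_zs_z+\eta_z\qquad\text{for all modes }x,z .
\end{equation}

\emph{Step 4: the price up to exponential error.} Put $u=s_\ell-a\in[0,1)$. The same truncation argument, applied to \eqref{eq:G}, gives $\Delta(a+1)\simeq r$. We have $P\Theta^{(s)}(a+1)=(1-u)A_{\{\ell\}}+uP$ and $r=w+A_{\{\ell\}}r$. Hence
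\[
\Delta(a)\simeq(1-u)r+u(w+Pr).
\]
Write $S_n,T_n$ for $S_n(P),T_n(P)$. Using \eqref{eq:low}, $T_{a+1}=T_a+S_a$ and $S_{a+1}=I+S_aP$, we obtain
\begin{align*}
c=G_\ell(s)&=[T_aw+S_a\Delta(a)+u\Delta(a+1)]_\ell\\
&\simeq(1-u)[T_aw+S_ar]_\ell+u[T_{a+1}w+S_{a+1}r]_\ell\\
&\simeq(1-u)\,\omega(a)+u\,\omega(a+1).
\end{align*}
The last line follows from \eqref{eq:ST} and \eqref{eq:omega}. Thus $c\simeq\tilde\omega(s_\ell)$, where
\[
\tilde\omega(t)=\omega(t)+\frac m2\{t\}(1-\{t\})
\]
is the piecewise linear interpolant of $\omega$ at the integers.

Finally, take $c=W(D,x)/p$. Then $s_x=D$, and \eqref{eq:sync} gives $s_\ell\simeq t$, with $t$ as in \eqref{eq:exp}. Near $s_\ell$, the slopes of $\tilde\omega$ are $O(a)$, so $c\simeq\tilde\omega(t)$. Since $a=\nu_xD/m+O(1)$, this is \eqref{eq:exp}.

\section{Proof of Corollary \ref{cor:no}}\label{app:no}

We have $w_1-w_0=\rho$ and $\mu w=m$. So exactly one mode $x'$ satisfies $w_{x'}<m$, namely $0$ if $\rho>0$ and $1$ if $\rho<0$. Since $P(w-m\one)=\rho(w-m\one)$, the ratio in \eqref{eq:nu} for mode $x'$ and $B=\{0,1\}$ is
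\[
m-\frac{p\,(m-w_{x'})}{1-(1-p)\rho}<m .
\]
By item 1 of Theorem~\ref{thm:asy}, the other mode has $\nu=m$. As $P>0$, item 2 of that theorem applies, and the displayed ratio equals $\nu_{x'}$. This gives the formula for $\alpha$.

By Appendix~\ref{app:bin}, $n=\lfloor s_{1-x}\rfloor$ at the level $c=W(D,x)/p$. By \eqref{eq:sync}, $|s_{1-x}-k|\le1/2+o(1)$. This proves item 1.

For item 2, we use Hardy's theorem \cite{Hardy}: every logarithmico-exponential function is eventually monotone, and hence has a limit in $[-\infty,\infty]$. Let $t(D)=\alpha D+(\eta_{x'}-\eta_{x^\circ})/m$. Suppose that such a function $\Omega$ equals $W(D,x')$ on an unbounded set of integers. The function $\Omega(D)-p\,\omega(t(D))$ is again logarithmico-exponential. By \eqref{eq:exp}, the sequence $\{t(D)\}(1-\{t(D)\})$ must then converge along that set.

If $\alpha$ is irrational, $\{t(D)\}$ is dense in $[0,1]$ along every infinite arithmetic progression, so convergence fails. If $\alpha\in(0,1)$ is rational and $\alpha\neq1/2$, then $\{t(D)\}$ cycles through at least three values as $D$ runs over the integers. The map $u\mapsto u(1-u)$ takes each value at most twice, so convergence fails in this case too.

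\end{document}
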